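\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\mathfrak{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\var}{\mathrm{VaR}}
\newcommand{\alg}{\mathtt{RiskAwareReplay}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}

\title{Optimal MNL Bandits Under Risk Criteria, Without Quasiconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
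We consider MNL bandits with $N$ products and horizon $T$ in which assortments are ranked by a risk criterion. Xi, Tao and Zhou obtained regret $\tilde{\cO}(\sqrt{NT})$ for criteria that are bounded, quasiconvex and one-sided Lipschitz. We replace the last two conditions by a weaker one: the value of an optimal assortment is stable, with some modulus $\omega$, in a Hellinger-type distance. We give an algorithm whose regret has leading term $\cO(T\omega(\sqrt{N/T}))$, with no logarithmic factor, and prove that this is optimal for every $\omega$. We deduce matching upper and lower bounds for conditional value-at-risk, the Sharpe ratio, entropy risk and power distortions. In particular, the minimax regret for conditional value-at-risk is $\Theta(\sqrt{NT})$ uniformly in the risk level, in contrast with ordinary multi-armed bandits.
\end{abstract}

\section{Introduction}
An online store can show each visitor only a few of its products, and it has to learn from sales which ones to show. Average profit is not always the right way to compare two displays. A cautious seller may care about the least profitable five percent of visits, or about profit relative to its variability. Another seller may give extra weight to rare large sales. Each of these preferences is a \emph{risk criterion}, that is, a function of the whole distribution of the profit.

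We use the standard model of customer choice. There are $N$ products, indexed by $[N]=\{1,\dots,N\}$, and product $i$ has an unknown preference parameter $v_i\in[0,1]$. At each time $t=1,\dots,T$ the seller serves an assortment $S_t\subset[N]$, possibly empty, with at most $K\le N$ products. The customer's choice $c_t\in S_t\cup\{0\}$ follows the multinomial logit (MNL) model
\[
\mathbb{P}(c_t=i)=\frac{v_i}{1+\sum_{j\in S_t}v_j},
\]
where $0$ stands for no purchase and $v_0=1$.

\citet{xi} introduced risk criteria into this problem and proved a regret bound of $\tilde{\cO}(\sqrt{NT})$ for a class of quasiconvex criteria. Their bound deteriorates as the seller becomes more cautious. It grows like $1/\alpha$ for conditional value-at-risk at level $\alpha$, and exponentially in the parameter of entropy risk. It does not apply to criteria that are not quasiconvex or not Lipschitz. In this paper we determine which of these losses are real.

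\section{Problem Formulation}
A sale of product $i$ earns a known profit $r_i\in(0,1]$, and $r_0=0$. For $\bu\in[0,\infty)^N$, let $F(S,\bu)$ be the distribution function of the profit when $S$ is served and the preference vector is $\bu$. A risk criterion is a known function $U:\mathcal{D}[0,1]\to\mathbb{R}$, where $\mathcal{D}[0,1]$ is the convex set of distribution functions on $[0,1]$. We write
\[
f_S(\bu)=U(F(S,\bu)),\qquad D_S(\bu)=1+\sum_{i\in S}u_i .
\]
With $\bv$ the true preference vector, let $f^*=\max_{|S|\le K}f_S(\bv)$ and $\Delta_S=f^*-f_S(\bv)$. As in \citet{xi}, the regret of a policy is
\[
\reg_T=\E\Big[\sum_{t=1}^T\Delta_{S_t}\Big].
\]
The \emph{minimax regret} of $U$ is the infimum over policies of the supremum of $\reg_T$ over $\bv$ and $\bm r$. Constants hidden by $\cO$, $\Omega$ and $\Theta$ are universal unless we say otherwise, and $x_+=\max\{x,0\}$.

\section{Related Work and Our Contribution}
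For the expected revenue, \citet{agrawal17,agrawal19} gave algorithms with regret $\tilde{\cO}(\sqrt{NT})$, and \citet{chenwang} proved the lower bound $\Omega(\sqrt{NT})$ for $K\le N/4$. Recent extensions to contexts and prices \citep{zhang} and to position effects \citep{chen26} keep this objective.

The closest work is \citet{xi}, whose bound is the best we know for MNL bandits under general risk criteria. They assume:
\begin{itemize}
\item[(X1)] $U$ is quasiconvex on $\mathcal{D}[0,1]$;
\item[(X2)] $|U|\le\gamma_1$;
\item[(X3)] $f_S(\bw)-f_S(\bz)\le\gamma_2\sum_{i\in S}(w_i-z_i)/D_S(\bz)$ whenever $\bw\ge\bz$ coordinatewise.
\end{itemize}
The proof of their main theorem gives regret $\cO(\gamma_2\sqrt{NT\ln(NT)}+\gamma_2N\ln^2(NT)+\gamma_1N\ln T)$.

In multi-armed bandits, \citet{cassel} treat general criteria applied to the empirical distribution of all rewards, which is a different objective from ours. \citet{kolla} study distorted probabilities. \citet{wang} show that conditional value-at-risk with $N$ arms has minimax regret $\tilde\Theta(\sqrt{NT/\alpha})$, so risk aversion has a price there. For the mean, MOSS \citep{moss} removes the logarithm from the regret of UCB, and the combinatorial version of \citet{ye} retains a logarithm of the action size.

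\paragraph{Our Contribution}
We strengthen the theorem of \citet{xi} in three ways, summarized in Table~\ref{tab}.
\begin{enumerate}
\item We replace (X1) and (X3) by one weaker condition. It concerns only the optimal assortment and allows any concave modulus of continuity $\omega$.
\item The leading term of our regret bound is $\cO(T\omega(\sqrt{N/T}))$ (Theorem~\ref{thm:main}). It is optimal up to a universal constant for every $\omega$ (Corollary~\ref{cor:tight}). Under (X1)--(X3) it is $\cO(\gamma_2\sqrt{NT})$.
\item We find the optimal dependence on the risk parameter for the three main examples of \citet{xi}. The factors $1/\alpha$, $\epsilon^{-3/2}$ and $e^\theta/\theta$ become $1$, $\epsilon^{-1}$ and $1/(1+\theta)$.
\end{enumerate}

Several ingredients come from earlier work. Episodes that end with a no-purchase are due to \citet{agrawal19}. Bonuses inversely proportional to a count appear in \citet{kolter} and in the quasi-optimism of \citet{leeoh} and \citet{ohlee}. Our induction over doubling phases is in the spirit of \citet{agarwal}, and describing a rate by a Hellinger modulus goes back to \citet{donoho}. Our lower bound uses the instances of \citet{chenwang}, with a free scale. The new algorithmic step is to combine the bonus with a penalty that is frozen during each phase, and with a replay of past assortments. This removes both the union bound and the harmonic sum from the analysis.

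\section{Assumptions}
We measure the distance between $\bu,\bz\in[0,\infty)^N$, as seen through an assortment $S$, by
\[
d_S(\bu,\bz)=\left(\frac{\sum_{i\in S}(\sqrt{u_i}-\sqrt{z_i})^2}{\max\{D_S(\bu),D_S(\bz)\}}\right)^{1/2}.
\]
The seller knows a number $\Gamma>0$ and a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ for which the following hold.

\begin{assumption}[Bounded Range]\label{ass:range}
The values $f_S(\bz)$, for $|S|\le K$ and $\bz\in[0,1]^N$, lie in an interval of length $\Gamma$.
\end{assumption}

\begin{assumption}[Stable Optimum]\label{ass:stable}
There is an assortment $S^*$, optimal for $\bv$, such that
\[
f^*-f_{S^*}(\bz)\le\omega(d_{S^*}(\bv,\bz))\qquad\text{for all $\bz\in[0,1]^N$ with $d_{S^*}(\bv,\bz)\le 1/2$.}
\]
\end{assumption}

No continuity is required of the other assortments. The next lemma, proved in Appendix~A, lists what we need to know about $d_S$.

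\begin{lemma}\label{lem:dist}
Let $d=d_S(\bu,\bz)$.
\begin{itemize}
\item[(a)] $d_S$ satisfies the triangle inequality, and $d^2\le2$.
\item[(b)] If $d\le1$, then $\min\{D_S(\bu),D_S(\bz)\}\ge(1-d)^2\max\{D_S(\bu),D_S(\bz)\}$.
\item[(c)] The choice probabilities $\bm p,\bm p'$ on $S\cup\{0\}$ under $\bu,\bz$ satisfy $\frac12\|\bm p-\bm p'\|_1\le\|\sqrt{\bm p}-\sqrt{\bm p'}\|_2\le2d$.
\end{itemize}
\end{lemma}

Our assumptions follow from those of \citet{xi}. Indeed, (X2) gives Assumption~\ref{ass:range} with $\Gamma=2\gamma_1$, and part (a) below gives Assumption~\ref{ass:stable}. Its proof adapts their Monotone Maximum lemma and an argument from their Appendix~B. Part (b) shows that (X3) is automatic for bounded convex criteria.

\begin{proposition}\label{prop:old}
(a) If $U$ satisfies (X1) and (X3), then Assumption~\ref{ass:stable} holds for every $\bv$ with $\omega(x)=8\gamma_2x$.

(b) If $U$ is convex on $\mathcal{D}[0,1]$ and takes values in an interval of length $\Gamma$, then it satisfies (X1) and (X3) with $\gamma_2=\Gamma$.
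\end{proposition}

\begin{proof}
(a) Let $S^*$ be an optimal assortment of smallest size. For $i\in S^*$ we have $f_{S^*\setminus\{i\}}(\bv)<f^*$, and in particular $v_i>0$. Let $w_i=\max\{v_i,z_i\}$ and $t_i=(w_i-v_i)/v_i\ge0$, and let $\bv^{(i)}$ be $\bv$ with coordinate $i$ set to zero. On the coordinates $S^*\cup\{0\}$,
\[
\bw+\sum_{i\in S^*}t_i\bv^{(i)}=\Big(1+\sum_{i\in S^*}t_i\Big)\bv ,
\]
where coordinate $0$ of each preference vector equals $1$. So $F(S^*,\bv)$ is a mixture of $F(S^*,\bw)$ and the distributions $F(S^*\setminus\{i\},\bv)$. The latter have value less than $f^*$, so (X1) forces $f_{S^*}(\bw)\ge f^*$.

Now use (X3), the bound $(v_i-z_i)_+\le2\sqrt{v_i}\,|\sqrt{v_i}-\sqrt{z_i}|$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:dist}(b). For $d=d_{S^*}(\bv,\bz)\le1/2$ they give
\[
f^*-f_{S^*}(\bz)\le\gamma_2\frac{\sum_{i\in S^*}(v_i-z_i)_+}{D_{S^*}(\bz)}
\le2\gamma_2d\,\frac{\max\{D_{S^*}(\bv),D_{S^*}(\bz)\}}{D_{S^*}(\bz)}\le8\gamma_2d .
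\]

(b) Convexity implies (X1). For $\bw\ge\bz$ there is $G\in\mathcal{D}[0,1]$ with
\begin{equation}\label{eq:mix}
F(S,\bw)=\frac{D_S(\bz)}{D_S(\bw)}F(S,\bz)+\Big(1-\frac{D_S(\bz)}{D_S(\bw)}\Big)G .
\end{equation}
By convexity, $f_S(\bw)-f_S(\bz)\le\Gamma\,(D_S(\bw)-D_S(\bz))/D_S(\bw)$, which implies (X3).
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Risk criterion & \citet{xi} & This paper & Tight when\\
\midrule
Any $U$ with (X1)--(X3) & $\gamma_2\sqrt{NT\ln T}$ & $\gamma_2\sqrt{NT}$ & $U$ is the mean\\
$\cvar_\alpha$ & $\alpha^{-1}\sqrt{NT\ln T}$ & $\sqrt{NT}$ & $K\ge2/\alpha$\\
Sharpe ratio ($r$, $\epsilon\le1$) & $\epsilon^{-3/2}\sqrt{NT\ln T}$ & $\epsilon^{-1}\sqrt{NT}$ & $r\ge1/2$, $\epsilon\le1/8$\\
Entropy risk ($\theta$) & $e^\theta\theta^{-1}\sqrt{NT\ln T}$ & $(1+\theta)^{-1}\sqrt{NT}$ & $\theta>0$\\
Power distortion ($\kappa$) & not covered & $T(N/T)^{\min\{\kappa,1/2\}}$ & $\kappa\in(0,1)$ is fixed\\
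\bottomrule
\end{tabular}
\caption{Leading terms of the regret for large $T$. All lower bounds assume $N\ge4K$.}
\label{tab}
\end{table}

\section{Algorithm}
An \emph{episode with $S$} serves $S$ repeatedly until a no-purchase occurs. Its expected length is $D_S(\bv)$. Our algorithm $\alg$ keeps a list of assortments, with repetitions. A short warm start creates the list, and the algorithm then runs in phases. Each phase begins by discarding all observations and replaying the list, one episode per entry. This gives $H_i$ fresh observations of product $i$, where $H_i$ is fixed before they are drawn. An adaptive stage then chooses new assortments and appends them to the list.

Set $\beta=1296$. Phase $m=0,1,\dots$ uses the parameters
\[
n_m=2^m\beta^3N,\qquad \phi_m=\omega\big(\sqrt{N/n_m}\big),\qquad \lambda_m=\frac{2n_m\phi_m}{N}+8\Gamma .
\]
Before each episode of the adaptive stage, let $T_i\ge H_i$ be the number of episodes of the current phase that have contained $i$. Let $\bar v_i$ be the average number of purchases of $i$ in those episodes. Define
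\begin{equation}\label{eq:index}
\tilde v_i=\bar v_i+\frac{\beta}{H_i},\qquad
B(S)=\frac1{D_S(\tilde\bv)}\sum_{i\in S}\Big(\frac{\beta^2}{T_i}-\frac{3\beta}{H_i}\Big).
\end{equation}
The contribution of a product to $B(S)$ becomes negative once its count has grown by a constant factor within the phase. Since $f_S$ may be discontinuous, we evaluate assortments by the Moreau-type envelope
\begin{equation}\label{eq:env}
g_S(\bu)=\inf_{\bz\in[0,1]^N}\big\{f_S(\bz)+\lambda_m d_S(\bz,\bu)^2\big\}.
\end{equation}
Algorithm~\ref{alg} gives the details. It does not need to know $T$ and is simply stopped after $T$ steps.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\alg(N,K,\bm r,U,\omega,\Gamma)$}\label{alg}
Let $\mathcal L$ be an empty list, and split $[N]$ into $\lceil N/K\rceil$ groups of size at most $K$\;
\For{each group, $K$ times in a row}{
Let $S$ be the products of the group that were bought in fewer than two earlier episodes\;
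Run an episode with $S$ and append $S$ to $\mathcal L$\;}
\For{$m=0,1,2,\dots$}{
Discard all observations, and let $H_i$ be the number of entries of $\mathcal L$ that contain $i$\;
Run one episode with each entry of $\mathcal L$\;
\While{fewer than $n_m$ time steps have passed since this replay ended}{
Compute $\tilde\bv$ and $B$ by \eqref{eq:index}, and choose $S\in\arg\max_{|S|\le K}\{g_S(\tilde\bv)+\lambda_mB(S)\}$\;
Run a complete episode with $S$ and append $S$ to $\mathcal L$\;}}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, under Assumptions~\ref{ass:range} and~\ref{ass:stable}, $\alg$ satisfies
\[
\reg_T\le C\Big(T\,\omega\big(\sqrt{N/T}\big)+\Gamma N\ln^2(2+T/N)\Big)
\]
for all $K\le N$ and all $T\ge1$. In particular, if $\omega(x)=Lx$, then $\reg_T=\cO((L+\Gamma)\sqrt{NT})$. Under (X1)--(X3), $\reg_T=\cO(\gamma_2\sqrt{NT}+\gamma_1N\ln^2(2+T/N))$.
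\end{theorem}

We prepare the proof with five lemmas, and omit the index $m$ when the phase is fixed. The first lemma contains the only properties of $g_S$ that we use.

\begin{lemma}\label{lem:env}
For every $S$ with $|S|\le K$ and every $\bu\in[0,\infty)^N$,
\[
g_S(\bu)\le f_S(\bv)+\phi+\lambda d_S(\bv,\bu)^2,\qquad
g_{S^*}(\bu)\ge f^*-\phi-\lambda d_{S^*}(\bv,\bu)^2 .
\]
\end{lemma}

\begin{proof}
The first inequality follows by taking $\bz=\bv$ in \eqref{eq:env}. For the second, concavity and monotonicity give
\begin{equation}\label{eq:quad}
\omega(x)\le\phi\max\{1,x\sqrt{n/N}\}\le\phi+\frac{n\phi}{N}x^2 .
\end{equation}
Also $\Gamma\le4\Gamma x^2$ for $x>1/2$. Hence, for all $\bz\in[0,1]^N$, the two assumptions and Lemma~\ref{lem:dist}(a) yield
\[
f^*-f_{S^*}(\bz)\le\phi+\tfrac\lambda2d_{S^*}(\bv,\bz)^2\le\phi+\lambda d_{S^*}(\bv,\bu)^2+\lambda d_{S^*}(\bz,\bu)^2 .
\]
Rearrange and take the infimum over $\bz$.
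\end{proof}

The number of purchases of $i$ in an episode that contains $i$ is geometric on $\{0,1,\dots\}$ with mean $v_i$, whatever the assortment and the past \citep{agrawal19}. To see this, ignore purchases of other products: each remaining outcome is $i$ with probability $v_i/(1+v_i)$.

Let $\E_m$ denote expectation given the history before phase $m$. Given this history, $H_i$ is fixed, and the successive counts of product $i$ in the phase are i.i.d.\ once we continue them with independent copies after the phase ends. Let $\bar v_{i,k}$ be the average of the first $k$ counts, and put $e_{i,k}=\sqrt{\bar v_{i,k}}-\sqrt{v_i}$. We never use independence between different products. The next lemma is proved in Appendix~A.

\begin{lemma}\label{lem:moment}
For every $i$ and $k\ge1$, $\ \E_m[e_{i,k}^4]\le38/k^2$. Moreover, $\E_m[\sup_{k\ge H_i}e_{i,k}^2]\le8/H_i$.
\end{lemma}

The key lemma compares $B(S)$ with the estimation error from both sides. It is deterministic. Before an episode of the adaptive stage, write
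\[
W(S)=\sum_{i\in S}\frac1{T_i},\quad W_0(S)=\sum_{i\in S}\frac1{H_i},\quad \rho(S)=\sum_{i\in S}e_{i,T_i}^2,\quad Q(S)=D_S(\bv)+\beta W_0(S).
\]

\begin{lemma}[Two-sided Comparison]\label{lem:key}
For every $S$,
\begin{align}
D_S(\bv)\big(B(S)+d_S(\bv,\tilde\bv)^2\big)&\le4\beta\sum_{i\in S}\Big(2e_{i,T_i}^2+\frac\beta{T_i}-\frac1{H_i}\Big)_+,\label{eq:up}\\
B(S)-d_S(\bv,\tilde\bv)^2&\ge\frac{\beta^2W(S)/4-2\beta\rho(S)-20\beta W_0(S)}{Q(S)}.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
We omit $S$ and write $D=D_S(\bv)$, $\tilde D=D_S(\tilde\bv)$ and $d=d_S(\bv,\tilde\bv)$. Then $B=(\beta^2W-3\beta W_0)/\tilde D$ and $\beta W\le\beta W_0\le\min\{\tilde D,Q\}$. In particular $-3\le B\le\beta$. Since $|\sqrt{\tilde v_i}-\sqrt{v_i}|\le|e_{i,T_i}|+\sqrt{\beta/H_i}$, we have
\[
d^2\le(2\rho+2\beta W_0)/\tilde D .
\]
The vectors $(1,\sqrt{\beta W_0},(\sqrt{\bar v_i})_{i\in S})$ and $(1,\sqrt{\beta W_0},(\sqrt{v_i})_{i\in S})$ have squared norms $\tilde D$ and $Q$. Therefore $|\tilde D^{1/2}-Q^{1/2}|\le\rho^{1/2}$. For \eqref{eq:up} it suffices to show that $D(B+d^2)\le4\beta(2\rho+\beta W-W_0)_+$.

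Suppose first that $\rho\le Q/4$. Then $Q/4\le\tilde D\le4Q$. Since $D\le Q$,
\[
D(B+d^2)\le\frac D{\tilde D}(2\rho+\beta^2W-\beta W_0)\le4\beta(2\rho+\beta W-W_0)_+ .
\]
Moreover,
\[
B-d^2\ge\frac{\beta^2W-2\rho-5\beta W_0}{\tilde D}\ge\frac{\beta^2W/4-8\rho-20\beta W_0}{Q},
\]
which implies \eqref{eq:down}.

Suppose now that $\rho>Q/4$. Then $D<4\rho$ and $\beta W_0<4\rho$. Using $d^2\le2$,
\[
D(B+d^2)\le4(\beta+2)\rho\le(8\beta-16)\rho\le4\beta(2\rho-W_0).
\]
Finally, the left side of \eqref{eq:down} is at least $-5$, and its right side is at most $\beta/4-\beta/2\le-5$.
\end{proof}

We measure how well the list covers the optimal assortment at the start of phase $m$ by
\[
y_m=\frac{W_0(S^*)}{D_{S^*}(\bv)} .
\]
An episode with $S$ has expected regret $D_S(\bv)\Delta_S$. Let $\Lambda_m$ be the sum of $D_S(\bv)\Delta_S$ over the entries appended in phase $m$, and let $\Lambda_{-1}$ be the same sum for the warm start.

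\begin{lemma}[Warm Start]\label{lem:warm}
$\E[y_0]\le1$ and $\E[\Lambda_{-1}]\le6\Gamma N$.
\end{lemma}

\begin{proof}
Product $i$ is bought in an episode containing it with probability $p_i=v_i/(1+v_i)$. So after the warm start $H_i=\min\{K,\tau_i\}\ge1$, where $\tau_i$ is the time of the second success in independent trials with success probability $p_i$. If $v_i=0$, then $H_i=K$. Otherwise $\E[\tau_i]=2/p_i$ and
\[
\E\Big[\frac1{\tau_i-1}\Big]=\sum_{k\ge2}p_i^2(1-p_i)^{k-2}=p_i .
\]
In both cases $\E[1/H_i]\le1/K+v_i$ and $v_i\E[H_i]\le4$. Summing the first bound over $S^*$ gives $\E[y_0]\le1$. The second gives $\E[\Lambda_{-1}]\le\Gamma(K\lceil N/K\rceil+\sum_iv_i\E[H_i])\le6\Gamma N$.
\end{proof}

A single inequality now controls both the regret of a phase and the coverage it passes to the next phase.

\begin{lemma}[One Phase]\label{lem:phase}
For every $m\ge0$,
\[
\frac{\E_m[\Lambda_m]}{\lambda_m}+\frac{\beta^2n_m\,\E_m[y_{m+1}]}{4(1+\beta y_m)}\le\frac{72\beta n_my_m}{1+\beta y_m}+9\beta^3N .
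\]
\end{lemma}

\begin{proof}
Index the episodes of the adaptive stage by $\ell$. A subscript $\ell$ denotes the value of a quantity just before episode $\ell$. Let $S_\ell$ be the chosen assortment, $D_\ell=D_{S_\ell}(\bv)$ and $Q^*=Q(S^*)=D_{S^*}(\bv)(1+\beta y_m)$.

Let $Z_\ell\ge0$ be any quantities determined before episode $\ell$. We claim that
\begin{equation}\label{eq:length}
n\,\E_m[\min\nolimits_\ell Z_\ell]\le\E_m\Big[\sum_\ell D_\ell Z_\ell\Big]\le2n\,\E_m[\max\nolimits_\ell Z_\ell].
\end{equation}
The middle expectation is unchanged if $D_\ell$ is replaced by the actual length of episode $\ell$. These lengths add up to at least $n$, which gives the left inequality. No episode of the stage starts after its $n$th step. So $\max_\ell Z_\ell$ is known at that step, and the conditional expectation of the number of remaining steps is at most $K+1\le n$. This gives the right inequality.

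The index of $S_\ell$ is at least that of $S^*$. Apply Lemma~\ref{lem:env} to both assortments, \eqref{eq:up} to $S_\ell$ and \eqref{eq:down} to $S^*$. We obtain
\begin{equation}\label{eq:episode}
\frac{\Delta_{S_\ell}}\lambda+\frac{\beta^2W_\ell(S^*)}{4Q^*}
\le\frac{2\phi}\lambda+\frac{2\beta\rho_\ell(S^*)+20\beta W_0(S^*)}{Q^*}+\frac{4\beta}{D_\ell}\sum_{i\in S_\ell}\xi_{i,T_{i,\ell}},
\end{equation}
where $\xi_{i,k}=(2e_{i,k}^2+\beta/k-1/H_i)_+$. We multiply by $D_\ell$, sum over $\ell$ and apply $\E_m$.

On the left, $T_{i,\ell}$ never exceeds the value of $H_i$ in the next phase, so $W_\ell(S^*)\ge D_{S^*}(\bv)y_{m+1}$. By \eqref{eq:length}, the result is at least the left side of the lemma.

On the right, the first term contributes at most $4n\phi/\lambda\le2N$. By Lemma~\ref{lem:moment}, $\E_m[\max_\ell\rho_\ell(S^*)]\le8W_0(S^*)$. So by \eqref{eq:length} the second term contributes at most
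\[
2n\cdot\frac{36\beta W_0(S^*)}{Q^*}=\frac{72\beta ny_m}{1+\beta y_m}.
\]
In the third term, each pair $(i,k)$ with $k\ge H_i$ occurs at most once. From $(x-1/H_i)_+\le H_ix^2/4$ and Lemma~\ref{lem:moment},
\[
\sum_{k\ge H_i}\E_m[\xi_{i,k}]\le\frac{H_i}2\sum_{k\ge H_i}\Big(4\E_m[e_{i,k}^4]+\frac{\beta^2}{k^2}\Big)\le152+\beta^2\le2\beta^2,
\]
where we used $\sum_{k\ge H}k^{-2}\le2/H$. The third term thus contributes at most $8\beta^3N$. Adding the three contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T\le n_0$, then $\reg_T\le\Gamma T\le\beta^3\Gamma N$. So assume $T>n_0$.

Drop the first term in Lemma~\ref{lem:phase} and substitute $n_m=2^m\beta^3N$. Since $\beta=4\cdot324$,
\[
\E_m[y_{m+1}]\le\frac{288}\beta y_m+\frac{36(1+\beta y_m)}{2^m\beta^2}\le\frac{y_m}4+\frac{2^{-m}}4 .
\]
By Lemma~\ref{lem:warm} and induction, $\E[y_m]\le2^{-m}$ for all $m$. Now drop the second term in Lemma~\ref{lem:phase} instead. This gives
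\begin{equation}\label{eq:cost}
\E[\Lambda_m]\le73\beta^4\lambda_mN=146\beta^4(n_m\phi_m+4\Gamma N).
\end{equation}

Let $M$ be the smallest index with $n_M\ge T$, so that $n_M<2T$ and $M+2=\cO(\ln(2+T/N))$. The warm start and phases $0,\dots,M$ together last at least $T$ steps, and every step has nonnegative regret. An entry of the list is served once when it is appended and once in each later phase. Therefore
\[
\reg_T\le\sum_{m=-1}^M(M-m+1)\,\E[\Lambda_m].
\]
Concavity gives $\phi_m\le2^{(M-m)/2}\phi_M$ for $m\le M$, and hence
\[
n_m\phi_m\le2^{-(M-m)/2}n_M\phi_M\le2^{-(M-m)/2}\cdot2T\omega(\sqrt{N/T}).
\]
The series $\sum_{j\ge0}(j+1)2^{-j/2}$ converges. So \eqref{eq:cost} and Lemma~\ref{lem:warm} yield
\[
\reg_T=\cO\big(T\omega(\sqrt{N/T})+\Gamma N(M+2)^2\big).
\]
This is the first claim. The second follows because $\min\{T,N\ln^2(2+T/N)\}=\cO(\sqrt{NT})$ and $\reg_T\le\Gamma T$. The third follows from Proposition~\ref{prop:old}(a).
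\end{proof}

\section{Lower Bound}
When all profits equal $1$, an assortment of total preference $x$ has value $\psi(x)$, where
\[
\psi(x)=U\big(\mathrm{Bernoulli}(p(x))\big),\qquad p(x)=\frac x{1+x}.
\]
All our lower bounds follow from the next theorem, which is proved in Appendix~B.

\begin{theorem}\label{thm:lower}
Let $N\ge4K$, and let $V,\delta>0$ satisfy
\[
V(1+\delta)\le K,\qquad \delta\le\frac17\sqrt{\frac{N(1+V)}{TV}} .
\]
If $\psi$ is nondecreasing on $[0,V(1+\delta)]$, then the minimax regret of $U$ is at least
\[
\frac T6\big[\psi(V(1+\delta))-\psi(V(1+\delta/2))\big].
\]
\end{theorem}

We will often take $\delta=\delta_0:=\frac17\min\{1,\sqrt{N/T}\}$, and use that $p'\ge1/4$ on $[0,1]$.

\begin{corollary}\label{cor:tight}
For every nonzero modulus $\omega$ and all $T\ge N\ge4K$, there is a criterion that satisfies Assumptions~\ref{ass:range} and~\ref{ass:stable} on every instance, with $\Gamma=\omega(1)$, and has minimax regret $\Theta(T\omega(\sqrt{N/T}))$.
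\end{corollary}

\begin{proof}
Take $V=1/2$, $\delta=\delta_0$ and $c=p(V(1+\delta/2))$. Let $U(F)=\omega(\frac12(\mu(F)-c)_+)$, where $\mu(F)$ is the mean of $F$. The assumptions follow from Lemma~\ref{lem:dist}(c) and the subadditivity of $\omega$. The bracket in Theorem~\ref{thm:lower} is at least $\omega(\delta/32)\ge\omega(\sqrt{N/T})/224$. Theorem~\ref{thm:main} matches this, because its second term is $\cO(\omega(1)\sqrt{NT})$ and $\omega(1)\sqrt{N/T}\le\omega(\sqrt{N/T})$.
\end{proof}

\section{Examples of Risk Criteria}
We now prove the rates in Table~\ref{tab}. For conditional value-at-risk and entropy risk, the better dependence on the parameter comes from a sharper constant in (X3), so it also benefits the algorithm of \citet{xi}. For the Sharpe ratio and power distortions, no choice of constant in (X3) gives our rates. Below, $X$ is a random variable with distribution $F$.

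\subsection{Conditional Value-at-risk}
For $\alpha\in(0,1]$, let $\var_\alpha(F)=\inf\{x:F(x)\ge\alpha\}$ and $\cvar_\alpha(F)=\frac1\alpha\int_0^\alpha\var_s(F)\,\mathrm ds$. By \citet{ru},
\begin{equation}\label{eq:ru}
\cvar_\alpha(F)=\max_{b\in\mathbb R}\Big\{b-\frac1\alpha\E(b-X)_+\Big\},
\end{equation}
and the maximum is attained at $b=\var_\alpha(F)$.

\begin{proposition}
For $\cvar_\alpha$, $\alg$ has regret $\cO(\min\{T,\sqrt{NT}\})$, uniformly in $\alpha$. If $N\ge4K$ and $K\ge2/\alpha$, the minimax regret is $\Theta(\min\{T,\sqrt{NT}\})$.
\end{proposition}

\begin{proof}
By \eqref{eq:ru}, $\cvar_\alpha$ is a maximum of affine functions of $F$, so it is convex. Its values lie in $[0,1]$. By Proposition~\ref{prop:old}, Theorem~\ref{thm:main} applies with $\Gamma=1$ and $\omega(x)=8x$.

For the lower bound, $\psi(x)=(1-\frac1{\alpha(1+x)})_+$. Take $V=1/\alpha$ and $\delta=\delta_0$. On $[V,2V]$ we have $\psi'\ge\alpha/9$, so the bracket in Theorem~\ref{thm:lower} is at least $\delta_0/18$.
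\end{proof}

A condition like $K\ge2/\alpha$ is needed for the lower bound. If $K+1\le1/\alpha$, the no-purchase probability is always at least $\alpha$, and every assortment has value zero.

\begin{remark}[Polynomial time]\label{rem:poly}
For $\cvar_\alpha$, the envelope \eqref{eq:env} can be replaced by a tractable function. Call $b\in\{0,r_1,\dots,r_N\}$ \emph{admissible} for $S$ if $b-r_i\le\alpha b$ for all $i\in S$, and set
\[
g_S(\bu)=\max_{b\text{ admissible}}\Big\{b-\frac b{\alpha D_S(\bu)}-\sum_{i\in S}\frac{u_i}{D_S(\bu)}\cdot\frac{(b-r_i)_+}\alpha\Big\}.
\]
By \eqref{eq:ru}, $0\le g_S\le f_S\le1$. Let $S^*$ be a smallest optimal assortment and $b$ its value-at-risk. Then $\E(b-X)_+\le\alpha b$. Deleting a product with $b-r_i>\alpha b$ would not increase this expectation, so $S^*$ has no such product. Hence $g_{S^*}(\bv)=f^*$.

Next, let $b$ attain $g_S(\bu)$, so that $b/(\alpha D_S(\bu))\le1$, and replace $\bu$ by $\bz$ with $d=d_S(\bu,\bz)\le1/2$. By Lemma~\ref{lem:dist}, the two subtracted terms grow by at most $(1-d)^{-2}-1\le6d$ and $2d$. So $|g_S(\bu)-g_S(\bz)|\le8d$, which also holds trivially for $d>1/2$. With \eqref{eq:quad}, this gives Lemma~\ref{lem:env} for the new $g_S$, so the regret bound is unchanged.

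For each fixed $b$, the index is a ratio of two affine functions of the indicator vector of $S$. Under a cardinality constraint, such a ratio can be maximized in polynomial time \citep{megiddo}.
\end{remark}

\subsection{Sharpe Ratio}
For $r\in[0,1]$ and $\epsilon\in(0,1]$, let $Sh_{r,\epsilon}(F)=(\mu(F)-r)/\sqrt{\epsilon+\sigma(F)^2}$, where $\sigma(F)$ is the standard deviation.

\begin{proposition}
For $Sh_{r,\epsilon}$, $\alg$ has regret $\cO(\min\{T/\sqrt\epsilon,\sqrt{NT}/\epsilon\})$. If $N\ge4K$, $r\ge1/2$ and $\epsilon\le1/8$, the minimax regret has this order.
\end{proposition}

\begin{proof}
We may take $\Gamma=2/\sqrt\epsilon$. In terms of the choice probabilities, $\sigma=\min_{c\in[0,1]}\|((r_i-c)\sqrt{p_i})_i\|_2$, which is $1$-Lipschitz in $\sqrt{\bm p}$. By Lemma~\ref{lem:dist}(c), both $\mu$ and $\sigma$ change by at most $2d$ between preference vectors at distance $d$. The function $s\mapsto(\epsilon+s^2)^{-1/2}$ is $\frac1{2\epsilon}$-Lipschitz. So the Sharpe ratio changes by at most $2d/\sqrt\epsilon+d/\epsilon$, and Theorem~\ref{thm:main} applies with $\omega(x)=3x/\epsilon$.

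For the lower bound, let $x\le2\epsilon$ and $p=p(x)\le1/4$. Then
\[
\psi'(x)\ge p'(x)\,\frac{(r-p)(1-2p)}{2(\epsilon+p(1-p))^{3/2}}\ge\frac{(3\epsilon)^{-3/2}}{64}.
\]
Take $V=\epsilon$ and $\delta=\frac17\min\{1,\sqrt{N/(T\epsilon)}\}$. The bracket in Theorem~\ref{thm:lower} is $\Omega(\delta/\sqrt\epsilon)$.
\end{proof}

The bound on $\psi'$ also shows that (X3) requires $\gamma_2=\Omega(\epsilon^{-3/2})$ in this range.

\subsection{Entropy Risk}
For $\theta>0$, let $U^{ent}(F)=-\frac1\theta\ln\E e^{-\theta X}$.

\begin{proposition}
Let $T\ge N\ln^3(K+2)$. For $U^{ent}$, $\alg$ has regret $\cO(\sqrt{NT}/(1+\theta))$. If $N\ge4K$, the minimax regret has this order.
\end{proposition}

\begin{proof}
The criterion is convex with values in $[0,1]$, so (X1) holds and (X3) holds with $\gamma_2=1$. For $\bw\ge\bz$, \eqref{eq:mix} gives $f_S(\bw)-f_S(\bz)\le\frac1\theta\ln(D_S(\bw)/D_S(\bz))$. So (X3) also holds with $\gamma_2=1/\theta$, and we may take $\omega(x)=16x/(1+\theta)$.

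The no-purchase probability is at least $1/(K+1)$, so $0\le f_S\le\min\{1,\ln(K+1)/\theta\}$ on $[0,1]^N$. We may therefore take $\Gamma=2\ln(K+2)/(1+\theta)$. Since $\ln(K+2)\le(T/N)^{1/3}$, both terms in Theorem~\ref{thm:main} are $\cO(\sqrt{NT}/(1+\theta))$.

For the lower bound, take $V=1/2$ and $\delta=\delta_0$, and note that on $[0,1]$
\[
\psi'(x)=\frac{1-e^{-\theta}}{\theta(1+x)(1+xe^{-\theta})}\ge\frac1{4(1+\theta)} .\qedhere
\]
\end{proof}

\subsection{Power Distortions}
For $\kappa\in(0,1)$, the criterion $U_\kappa(F)=\int_0^1(1-F(x))^\kappa\,\mathrm dx$ gives extra weight to rare gains. It violates (X1): the point mass at $2^{-\kappa}$ and $\mathrm{Bernoulli}(1/2)$ have the same value, and by strict concavity their mixture has a larger one. It also violates (X3), because $\psi(x)=p(x)^\kappa$ has infinite slope at $0$.

\begin{proposition}
Let $T\ge N$. For $U_\kappa$, $\alg$ has regret $\cO(T(N/T)^{\min\{\kappa,1/2\}})$. If $N\ge4K$, the minimax regret is $\Omega(\kappa T(N/T)^{\min\{\kappa,1/2\}})$.
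\end{proposition}

\begin{proof}
Let $q,q'$ be the probabilities of an event under preference vectors at distance $d$. By Lemma~\ref{lem:dist}(c) and the triangle inequality, $|\sqrt q-\sqrt{q'}|\le2d$. So $|q^\kappa-(q')^\kappa|$ is at most $(2d)^{2\kappa}$ if $\kappa\le1/2$, and at most $4d$ otherwise. Theorem~\ref{thm:main} applies with $\Gamma=1$ and $\omega(x)=4x^{\min\{2\kappa,1\}}$.

On $(0,1]$ we have $\psi'(x)\ge\kappa x^{\kappa-1}/4$. Apply Theorem~\ref{thm:lower} with $(V,\delta)=(1/2,\delta_0)$ if $\kappa\ge1/2$, and with $(V,\delta)=(N/(49T),1)$ otherwise.
\end{proof}

\subsection{Value-at-risk}
Value-at-risk is the one criterion listed by \citet{xi} that their theorem leaves out. No worst-case guarantee is possible for it, but a margin at the optimal assortment suffices.

\begin{proposition}
Let $\alpha\in(0,1)$. If $N\ge4K$ and $K\ge1/\alpha$, the minimax regret of $\var_\alpha$ is at least $T/6$. On the other hand, suppose that, for a known $\eta>0$, some optimal assortment puts mass at most $\alpha-\eta$ on profits below $f^*$. Then $\alg$ has regret $\cO(\sqrt{NT}/\eta)$.
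\end{proposition}

\begin{proof}
Here $\psi$ is the indicator of $x>1/\alpha-1$. Apply Theorem~\ref{thm:lower} with $V(1+\delta/2)=1/\alpha-1$ and $\delta$ small enough. Under the margin condition, Lemma~\ref{lem:dist}(c) shows that the value of that assortment cannot fall while $2d<\eta$. So Theorem~\ref{thm:main} applies with $\Gamma=1$ and $\omega(x)=2x/\eta$.
\end{proof}

\section{Conclusion}
For a bounded risk criterion, stability of the optimal assortment is enough to learn in the MNL model, and the resulting regret bound has the optimal leading term for every modulus. For conditional value-at-risk and entropy risk, greater risk aversion does not increase the order of the minimax regret. Our results are theoretical: the universal constants are large, and we have not optimized them. For a general criterion, the algorithm assumes that the index can be maximized, including the inner minimization in \eqref{eq:env}. Remark~\ref{rem:poly} gives a polynomial-time version for conditional value-at-risk.

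\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2014)]{agarwal} Agarwal, A.; Hsu, D.; Kale, S.; Langford, J.; Li, L.; and Schapire, R. 2014. Taming the monster: A fast and simple algorithm for contextual bandits. In \emph{ICML}.
\bibitem[Agrawal et~al.(2017)]{agrawal17} Agrawal, S.; Avadhanula, V.; Goyal, V.; and Zeevi, A. 2017. Thompson sampling for the MNL-bandit. In \emph{COLT}.
\bibitem[Agrawal et~al.(2019)]{agrawal19} Agrawal, S.; Avadhanula, V.; Goyal, V.; and Zeevi, A. 2019. MNL-bandit: A dynamic learning approach to assortment selection. \emph{Operations Research} 67(5): 1453--1485.
\bibitem[Audibert and Bubeck(2009)]{moss} Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}.
\bibitem[Cassel et~al.(2018)]{cassel} Cassel, A.; Mannor, S.; and Zeevi, A. 2018. A general approach to multi-armed bandits under risk criteria. In \emph{COLT}.
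\bibitem[Chen et~al.(2026)]{chen26} Chen, X.; Dai, S.; Lyu, J.; and Zhou, Y. 2026. Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238.
\bibitem[Chen and Wang(2018)]{chenwang} Chen, X.; and Wang, Y. 2018. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. \emph{Operations Research Letters} 46(5): 534--537.
\bibitem[Donoho and Liu(1991)]{donoho} Donoho, D.~L.; and Liu, R.~C. 1991. Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19(2): 633--667.
\bibitem[Kolla et~al.(2016)]{kolla} Kolla, R.~K.; Prashanth, L.~A.; Gopalan, A.; Jagannathan, K.; Fu, M.; and Marcus, S. 2016. Bandit algorithms to emulate human decision making using probabilistic distortions. arXiv:1611.10283.
\bibitem[Kolter and Ng(2009)]{kolter} Kolter, J.~Z.; and Ng, A.~Y. 2009. Near-Bayesian exploration in polynomial time. In \emph{ICML}.
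\bibitem[Lee and Oh(2025)]{leeoh} Lee, H.; and Oh, M. 2025. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}.
\bibitem[Megiddo(1979)]{megiddo} Megiddo, N. 1979. Combinatorial optimization with rational objective functions. \emph{Mathematics of Operations Research} 4(4): 414--424.
\bibitem[Oh and Lee(2026)]{ohlee} Oh, M.; and Lee, H. 2026. Linear contextual bandits with quasi-optimism. arXiv:2612.09742.
\bibitem[Rockafellar and Uryasev(2002)]{ru} Rockafellar, R.~T.; and Uryasev, S. 2002. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance} 26(7): 1443--1471.
\bibitem[Wang et~al.(2023)]{wang} Wang, K.; Kallus, N.; and Sun, W. 2023. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. In \emph{ICML}. arXiv:2302.03201.
\bibitem[Xi et~al.(2021)]{xi} Xi, G.; Tao, C.; and Zhou, Y. 2021. Near-optimal MNL bandits under risk criteria. In \emph{AAAI}. arXiv:2009.12511.
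\bibitem[Ye et~al.(2025)]{ye} Ye, Z.; Wang, R.; Liu, X.; and Li, S. 2025. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247.
\bibitem[Zhang et~al.(2026)]{zhang} Zhang, Y.; Han, Y.; Shan, H.; Blanchet, J.; and Zhou, Z. 2026. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.
\end{thebibliography}

\section*{Appendix A: Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $x=(1,(\sqrt{u_i})_{i\in S})$ and $y=(1,(\sqrt{z_i})_{i\in S})$. Their squared Euclidean norms are $D_S(\bu)$ and $D_S(\bz)$. Assume without loss of generality that $\|x\|\ge\|y\|$, so that $d=\|x-y\|/\|x\|$.

(a) Since $\langle x,y\rangle\ge0$, we have $d^2\le2$. The triangle inequality for this relative distance is known, and we include the short argument. Let $s$ be the vector of a third point. If $\|s\|\le\|x\|$, the two distances to $s$ have denominators at most $\|x\|$, and the Euclidean triangle inequality suffices. If $\|s\|>\|x\|$, both denominators equal $\|s\|$. Ptolemy's inequality then gives
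\[
\|x-y\|\,\|s\|\le\|x-s\|\,\|y\|+\|y-s\|\,\|x\|\le\|x\|\big(\|x-s\|+\|y-s\|\big),
\]
and we divide by $\|x\|\,\|s\|$.

(b) We have $\|y\|\ge\|x\|-\|x-y\|=(1-d)\|x\|$.

(c) Since $\sqrt{\bm p}=x/\|x\|$ and $\sqrt{\bm p'}=y/\|y\|$,
\[
\|\sqrt{\bm p}-\sqrt{\bm p'}\|_2\le\frac{\|x-y\|}{\|x\|}+\frac{\|x\|-\|y\|}{\|x\|}\le2d .
\]
By the Cauchy--Schwarz inequality, $\|\bm p-\bm p'\|_1\le\|\sqrt{\bm p}-\sqrt{\bm p'}\|_2\,\|\sqrt{\bm p}+\sqrt{\bm p'}\|_2$, and the last factor is at most $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We omit the index $i$. If $v=0$, all errors vanish, so let $v>0$. A geometric variable with mean $v\le1$ has variance $s^2=v(1+v)\le2v$ and fourth cumulant $s^2(1+6s^2)\le26v$. Also
\[
e_k^2\le\min\{(\bar v_k-v)^2/v,\ |\bar v_k-v|\}.
\]
If $kv\ge1$, the first bound gives
\[
\E_m[e_k^4]\le\frac1{v^2}\Big(\frac{3s^4}{k^2}+\frac{26v}{k^3}\Big)\le\frac{38}{k^2}.
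\]
If $kv<1$, the second gives $\E_m[e_k^4]\le2v/k\le2/k^2$.

The averages $\bar v_k$ form a reverse martingale. By Doob's $L^2$ inequality,
\[
\E_m\Big[\sup_{k\ge H}(\bar v_k-v)^2\Big]\le\frac{4s^2}H\le\frac{8v}H .
\]
Dividing by $v$ proves the second claim.
\end{proof}

\section*{Appendix B: Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set all profits to $1$ and let $w=V/K$. For $A\subset[N]$, consider the instance with $v_i=w(1+\delta)\le1$ for $i\in A$ and $v_i=w$ otherwise. Fix a policy. Let $\mathbb P_A$ and $\E_A$ denote the law of the history and the expectation in this instance, and let $N_i$ be the number of steps at which $i$ is served.

Fix $A'$ with $|A'|=K-1$, and $i\notin A'$. A step that does not serve $i$ has the same choice distribution under $A'$ and $A'\cup\{i\}$. Consider a step that serves $S\ni i$, and let $D\ge1+w|S|$ be the value of $D_S$ under $A'$. The Kullback--Leibler divergence between the two choice distributions is
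\[
\ln\Big(1+\frac{w\delta}D\Big)-\frac wD\ln(1+\delta)\le\frac wD\big(\delta-\ln(1+\delta)\big)\le\frac{w\delta^2}{2(1+w|S|)} .
\]
Since $w|S|\le V$, the chain rule gives
\[
\sum_{i\notin A'}\mathrm{KL}(\mathbb P_{A'}\,\|\,\mathbb P_{A'\cup\{i\}})\le\frac{T\delta^2V}{2(1+V)}\le\frac N{98}.
\]
We also have $\sum_i\E_{A'}[N_i]\le KT$ and $N-K+1\ge3N/4\ge3K$. By the inequalities of Pinsker and Jensen,
\[
\frac1{N-K+1}\sum_{i\notin A'}\frac{\E_{A'\cup\{i\}}[N_i]}T\le\frac K{N-K+1}+\sqrt{\frac N{196(N-K+1)}}\le\frac13+\frac1{12}=\frac5{12}.
\]

Now let $A$ be a uniformly random set of size $K$, and $i$ a uniformly random element of $A$. Given $A'=A\setminus\{i\}$, the element $i$ is uniform outside $A'$. Hence the expectation of $\sum_t|S_t\cap A|$ is at most $5KT/12$. By Markov's inequality, the expected number of steps with $|S_t\cap A|\le K/2$ is at least $T/6$.

At such a step the total preference of $S_t$ is at most $V(1+\delta/2)$, while that of $A$ is $V(1+\delta)$. Since $\psi$ is nondecreasing, the step has regret at least $\psi(V(1+\delta))-\psi(V(1+\delta/2))$. The claimed bound therefore holds on average over $A$, and so for some $A$.
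\end{proof}

\end{document}
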